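\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\sB}{\mathsf B}
\newcommand{\ve}{\mathbf e}
\newcommand{\vh}{\mathbf h}
\newcommand{\vk}{\mathbf k}
\newcommand{\vg}{\mathbf g}
\newcommand{\tO}{\widetilde O}

\title{Learning Quantum Many-Body Systems from Gibbs and\\ Thermal Metastable States at the Arrhenius Scale}
\author{Claude}
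\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning the coefficients of an $n$-qubit Hamiltonian on $\mathbb Z^D$ whose Pauli terms have weight at most $w$ and range at most $R$, with at most $q$ terms per site. Yang recently showed that $\tO(e^{O(\beta)}\epsilon^{-2}\log(n/\delta))$ copies of a Gibbs state suffice, and likewise for a metastable state of local drift $\zeta\le e^{-C\beta^{2D+1}}$. That condition excludes states protected only by a finite energy barrier. Moreover, the constant in $e^{O(\beta)}$ given by the proof is exponential in $q$.

We improve both results. For Gibbs states we give a single-copy algorithm with sample complexity $\tO(e^{\Gamma\beta}\epsilon^{-2}\log(n/\delta))$, where $\Gamma$ is an absolute constant times $w^3q\log(2wqDR)$. For fixed $w$, this exponent matches a lower bound of $2q$ up to the logarithm. The same number of copies suffices for metastable states as soon as $\zeta\le e^{-\Gamma\beta}\epsilon^2$, up to factors polynomial in $\beta$ and $\log(1/\epsilon)$. This brings the drift threshold to the optimal order $e^{-\Theta(\beta)}$. We also obtain an error floor linear in $\zeta$ under the condition $\zeta\le e^{-C\beta^2}$, in every dimension. The metastable learner begins with a stage that uses collective measurements and $e^{\poly(\beta)}$ time per site. The main tool is a test based on approximate periodicity in imaginary time.
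\end{abstract}

\tableofcontents

\section{Introduction}

A system with Hamiltonian $H$ that has equilibrated at inverse temperature $\beta$ is in the Gibbs state
\[
 \rho_H=e^{-\beta H}/\Tr e^{-\beta H}.
\]
At low temperature it may instead stay for a long time in a \emph{metastable state}, which the thermal dynamics barely moves but which can be far from $\rho_H$ \cite{BCV}. Hamiltonian learning asks for the coefficients of $H$, given copies of either kind of state.

Bergamaschi's stationarity test \cite{Berg} judges a candidate $K$ by how fast the Gibbs sampler of $K$ moves the input. Yang \cite{Yang} proved that this drift points toward $H$ with strength $e^{-O(\beta)}$, and deduced a sample complexity whose exponent is linear in $\beta$. Two of the questions left open in that paper concern the role of temperature.
\begin{itemize}
\item \emph{The drift threshold.} The metastable guarantee assumes $\zeta\le e^{-C\beta^{2D+1}}$. A state behind a fixed energy barrier decays at the Arrhenius rate $e^{-\Theta(\beta)}$. The standard example is an Ising ferromagnet magnetized against its field \cite{NS}. For such states the assumption fails as $\beta\to\infty$.
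\item \emph{The exponent.} The proof filters frequencies at a bandwidth proportional to the Hilbert-space dimension of a site's neighborhood. The resulting constant in $e^{O(\beta)}$ is exponential in the number of neighbors, whereas local excitation energies are linear in it.
\end{itemize}
This leads to the following question.
\begin{center}
\emph{Does a single Arrhenius factor, with activation energy close to the local energy scale,\\ govern both the number of copies and the tolerable drift?}
\end{center}

\subsection{Main results}

Let $\Lambda\subset\mathbb Z^D$ carry $n$ qubits, and let
\[
 H=\sum_{j=1}^m h_jP_j,\qquad \vh\in[-1,1]^m .
\]
The $P_j$ are known, distinct, nonidentity Pauli strings. Each has weight at most $w$ and diameter at most $R\ge1$, and at most $q$ of them act on any site. We call $(D,R,w,q)$ the geometry.

The letter $C$ denotes \emph{absolute} constants from here on. The constants $c>0$, and those implicit in $O$, $\Omega$ and $\poly$, may depend on the geometry. The notation $\tO$ also hides $\poly(\beta,\log(1/\epsilon),\log\log(n/\delta))$. An algorithm \emph{learns} $H$ if its output satisfies $\|\widehat\vh-\vh\|_\infty\le\epsilon$ with probability at least $1-\delta$. Throughout, $\beta\ge1$ and $0<\epsilon,\delta<1/2$. For a sufficiently large absolute constant $C_*$, put
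\begin{equation}\label{eq:Gamma}
 \Gamma=C_*\,w^3q\log(2wqDR).
\end{equation}

\begin{theorem}[Learning from Gibbs states with a near-linear exponent]\label{thm:gibbs}
A single-copy algorithm learns $H$ from
\begin{equation}\label{eq:N}
 N=\tO\bigl(e^{\Gamma\beta}\epsilon^{-2}\log(n/\delta)\bigr)
\end{equation}
copies of $\rho_H$, in total quantum and classical time $\tO(nN)$. Its measurements act on balls of radius $O(\beta^2+\beta\log(1/\epsilon))$.
\end{theorem}

As in \cite{Berg,Yang}, a state $\sigma$ is \emph{$\zeta$-locally metastable} if
\begin{equation}\label{eq:meta}
 \max_{x\in\Lambda}\|\cL_{x,H}[\sigma]\|_1\le\zeta ,
\end{equation}
where $\cL_{x,H}$ is the Chen--Kastoryano--Gily\'en generator at site $x$ (Section~\ref{sec:sampler}).

\begin{theorem}[Learning from metastable states at the Arrhenius scale]\label{thm:meta}
There are a constant $\Gamma'$ and polynomials, depending only on the geometry, such that $H$ can be learned from copies of a state satisfying \eqref{eq:meta} in each of the following cases.
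\begin{enumerate}
\item[(a)] If $\zeta\le e^{-\Gamma\beta}\epsilon^2/\poly(\beta,\log(1/\epsilon))$, the number of copies is \eqref{eq:N}.
\item[(b)] If $\zeta\le e^{-\Gamma'\beta^2}$ and $\zeta\le e^{-\Gamma'\beta}\epsilon/\poly(\log(1/\epsilon))$, it is $N=\tO(e^{\Gamma'\beta}\epsilon^{-2}\log(n/\delta))$.
\end{enumerate}
The measurement radius is as in Theorem~\ref{thm:gibbs}. An initial stage, independent of $\epsilon$, uses collective measurements and time $ne^{\poly(\beta)}\log(n/\delta)$. The remainder is single-copy and takes time $\tO(nN)$.
\end{theorem}

A classical example shows that little room is left in either exponent.

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $w,q\ge2$, let a radius-$R$ ball contain at least $q$ sites, and let $\epsilon\le1/(3\beta)$ and $\delta\le1/3$. There is a family of terms $\{P_j\}$ for which learning from Gibbs states needs $\Omega(e^{2q\beta}\beta^{-2}\epsilon^{-2})$ copies. For the same family and some $\zeta\le\poly(\beta)e^{-2q\beta}\epsilon$, learning from $\zeta$-locally metastable states is impossible.
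\end{proposition}

For fixed $w$, the best exponent therefore lies between $2q$ and a constant times $q\log(2qDR)$. This holds both for the number of copies and for the drift. Part (a) requires only $\log(1/\zeta)=O(\beta+\log(1/\epsilon))$, which is the optimal order. Part (b) gives the sample complexity and error floor of \cite[Theorem~1.2]{Yang}, with $\beta^{2D+1}$ replaced by $\beta^2$.

The metastable result has two limitations. For $\zeta$ between $e^{-\Gamma'\beta^2}$ and $e^{-\Gamma\beta}$, the error floor we prove is proportional to $\sqrt\zeta$ rather than $\zeta$. Also, the initial stage is slower than Yang's algorithm, which remains preferable in the range where it applies.

\paragraph{Sketch of the learning protocol.}
For each term we construct a measurable quantity $T_j(K,G)$, which depends on a candidate $K$ and an auxiliary Hamiltonian $G$. It nearly vanishes when $K=H$, and it approximates $k_j-h_j$ when $G=H$.
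\begin{enumerate}
\item \emph{Initialization.} We estimate every coefficient to accuracy $e^{-O(\beta)}$ on its own patch. For Gibbs inputs we use gradient descent on the stationarity residual. For metastable inputs we minimize the largest test value over a net.
\item \emph{Refinement.} We repeat $k_j\leftarrow k_j-T_j(K,K)$, which halves the error in each round. For Theorem~\ref{thm:meta}(b) we instead run Yang's descent inside a small box around the initial estimate.
\end{enumerate}

\subsection{Related works}

\paragraph{Hamiltonian learning from thermal and metastable states.}
Polynomial sample complexity was established in \cite{AAKS}, optimal rates at high temperature in \cite{HKT}, and polynomial time at constant temperature in \cite{BLMT}. Chen, Anshu and Nguyen \cite{CAN} reached $\tO(e^{\poly(\beta)}\epsilon^{-2}\log n)$ copies on lattices. Metastable inputs were treated classically in \cite{JLMV}, and for quantum systems in \cite{Berg,WYC,Yang}; see Table~\ref{tab}.

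Two later papers obtain linear exponents with unspecified constants. Kim and Garc\'ia-Pintos \cite{KG} learn spin chains from Pauli measurements with no $\log(1/\epsilon)$ overhead; we do not reproduce those two features. Ji and Wang \cite{JW} prove that the log-partition function is $e^{-O(\beta)}$-strongly convex. Both papers concern exact Gibbs states.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
 & Sample prefactor & Condition on $\zeta$ & Error floor\\
\midrule
Wang--Ye--Chen \cite{WYC} & $e^{\poly(\beta)}$ & none & $e^{\poly(\beta)}\zeta^{1/\poly(\beta)}$\\
Bergamaschi \cite{Berg} & $e^{\poly(\beta)}$ & none & $e^{\poly(\beta)}\zeta$\\
Yang \cite{Yang} & $e^{O(\beta)}$ & $\zeta\le e^{-O(\beta^{2D+1})}$ & $e^{O(\beta)}\zeta$\\
Theorems \ref{thm:gibbs}, \ref{thm:meta}(a) & $e^{\Gamma\beta}$ & none & $e^{\Gamma\beta/2}\sqrt\zeta$\\
Theorem \ref{thm:meta}(b) & $e^{O(\beta)}$ & $\zeta\le e^{-O(\beta^2)}$ & $e^{O(\beta)}\zeta$\\
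\bottomrule
\end{tabular}
\caption{The prefactor multiplies $\epsilon^{-2}\log(n/\delta)$. Factors hidden by $\tO$ are omitted.}\label{tab}
\end{table}

\paragraph{Origins of the techniques.}
Approximate detailed balance comes from \cite{BCV}, with refinements in \cite{Berg,WYC,Yang}. Tests with an auxiliary Hamiltonian, and the min--max rule for using them, are due to \cite{CAN}; our test is a variant of their identifiability equation. Filters of temperature-independent bandwidth and filtered Pauli products are from \cite{Yang}, and our particular filter uses Ingham's product of sinc functions \cite{Ingham}. Lemma~\ref{lem:modular} is a quantitative form of the fact that the KMS condition characterizes the modular flow \cite{Takesaki}. A related commutation estimate is \cite[Theorem~II.1]{WYC}.

\subsection{Open questions}
\begin{enumerate}
\item \emph{Linear floor at every drift.} Is error $e^{O(\beta)}\zeta$ attainable for all $\zeta$?
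\item \emph{Fast initialization.} Can Theorem~\ref{thm:meta}(a) be achieved with single-copy measurements and $e^{O(\beta)}$ time per site?
\item \emph{The exact exponent.} Is the logarithm in \eqref{eq:Gamma} necessary, and what is the true dependence on $w$?
\end{enumerate}

\section{Preliminaries and the Stationarity Test}

\subsection{Hamiltonians and local error norms}

A Hamiltonian $\sum_jg_jP_j$ is \emph{admissible} if $\vg\in[-1,1]^m$. The operators $H,K,G,E$ correspond to the coefficient vectors $\vh,\vk,\vg,\ve$. We write $\tau(X)=\Tr\tau X$ for a state $\tau$, and $X_G(z)=e^{izG}Xe^{-izG}$ for Hermitian $G$ and $z\in\mathbb C$. The operator norm is $\|\cdot\|$, and $B(x,r)$ is a lattice ball. The letter $A$ always denotes a single-site Pauli operator.

For each $j$, fix a site $x_j\in\supp P_j$ and a Pauli $A_j$ at $x_j$ that anticommutes with $P_j$. Put
\[
 \kappa=6wq,\qquad \xi=R\kappa\beta,\qquad \lambda=16q,\qquad \lambda_j=\lambda^{|\supp P_j|},
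\]
and note that $e^{R/\xi}<2$. We measure errors by
\[
 |\ve|_x=\max_l\lambda_l|e_l|\,e^{-d(x,x_l)/\xi},\qquad |\ve|_*=\max_l\lambda_l|e_l| .
\]

\begin{lemma}[Absorption]\label{lem:absorb}
If $\lambda_l|e_l|\le\frac12|\ve|_{x_l}+\delta_l$ for all $l$, then $|\ve|_x\le2\max_le^{-d(x,x_l)/\xi}\delta_l$ for all $x$.
\end{lemma}
\begin{proof}
The triangle inequality gives $e^{-d(x,x_l)/\xi}|\ve|_{x_l}\le|\ve|_x$. Multiply the hypothesis by $e^{-d(x,x_l)/\xi}$ and maximize over $l$.
\end{proof}

\subsection{Quantum Gibbs samplers and known estimates}\label{sec:sampler}

Let $f(u)=(2/\pi)^{1/4}\beta^{-1/2}e^{-u^2/\beta^2}$ and $\gamma(\omega)=e^{-\max\{\beta\omega+1/2,\,0\}}$. For Hermitian $G$, the generator of \cite{CKG} is defined by
\begin{equation}\label{eq:ckg}
\begin{gathered}
 J=J_{A,G}(\omega)=\frac1{\sqrt{2\pi}}\int f(u)e^{-i\omega u}A_G(u)\,du,\qquad
 \mathsf N=\int\gamma\,J^*J\,d\omega,\\
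 \mathsf S=\int_0^\infty\frac{\mathsf N_G(t)-\mathsf N_G(-t)}{\beta\sinh(2\pi t/\beta)}\,dt,\qquad
 \cL^*_{A,G}[O]=i[\mathsf S,O]+\int\gamma\,J^*OJ\,d\omega-\tfrac12\{\mathsf N,O\}.
\end{gathered}
\end{equation}
The generator $\cL_{x,G}$ is the sum over the three Paulis at $x$. We write $J_{A,G}(\omega,t)$ for the $G$-evolution of $J$, and set
\[
 \Delta_A(U,G;\tau)=\tau\bigl((\cL^*_{A,G}-\cL^*_{A,G+U})[U]\bigr),\qquad
 \cE_A(U,G)=\Delta_A(U,G;\rho_G).
\]
The centered radial residual of \cite{Yang} is $\sum_A\Delta_A(K-H,H;\sigma)$. We use the following five known results.

\begin{fact}[Stationarity and locality; {\cite{CKG}, \cite[Lemmas 2.1, 2.3 and Appendix C]{Yang}}]\label{f:loc}
For every Hermitian $G$ we have $\cL_{A,G}[\rho_G]=0$. For admissible $G$ we have $\|\cL_{A,G}\|_{1\to1}\le\poly(\beta)$, and deleting the terms not contained in the radius-$r$ ball around $A$ changes the generator by at most $\poly(\beta)e^{-cr/\beta}$. The truncated dynamics can be simulated for time at most $1$ and to error $\theta$ with $\poly(\beta,r,\log(1/\theta))$ gates.
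\end{fact}

\begin{fact}[Entropy production; {\cite{BCV}, \cite[Section 2.2 and proof of Theorem 3.7]{Yang}}]\label{f:fisher}
For all Hermitian $G,U$ and all $\Omega>0$,
\[
 \cE_A(U,G)\ge C^{-1}e^{-\beta\Omega/2}\int_{-1}^1\int_{-\Omega}^{\Omega}
 \bigl\|\rho_G^{1/4}[U,J_{A,G+U}(\omega,t)]\rho_G^{1/4}\bigr\|_2^2\,d\omega\,dt .
\]
\end{fact}
This is the identity between entropy production and Fisher information, followed by the AM--GM inequality and a restriction of the domain of integration. None of these steps uses locality of $G$ or $U$.

Suppose \eqref{eq:meta} holds with $0<\zeta<1/2$. Let $L$ be a sufficiently large geometry-dependent multiple of $\beta\log(\beta/\zeta)$, at least $2R+\xi\log(1/\zeta)$. The \emph{$\zeta$-patch} at $x$ consists of the qubits in $B(x,L)$, the sum $H_x$ of the terms of $H$ inside this ball, and the state
\[
 \sigma_x=(1-\zeta)\Tr_{B(x,L)^c}\sigma+\zeta\rho_{H_x}.
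\]
On the patch, define the detailed-balance defect
\[
 \cD[W]=W\sqrt{\sigma_x}-\sqrt{\sigma_x}\,W_{H_x}(-i\beta/2).
\]

\begin{fact}[Patches; {\cite[Lemmas 4.3 and 4.4]{Yang}}]\label{f:patch}
We have $\|\log\sigma_x\|\le\poly(\beta,\log(1/\zeta))$. For every $A$ in $B(x,L/2)$,
\begin{equation}\label{eq:adb}
 \iint\frac{\gamma(\omega)\,\|\cD[J_{A,H_x}(\omega,t)]\|_2^2}{\beta\cosh(2\pi t/\beta)}\,d\omega\,dt
 \le\bar\zeta^{\,2},\qquad \bar\zeta:=\sqrt\zeta\,\poly(\beta,\log(1/\zeta)).
\end{equation}
Let $E=K-H$ with $K$ admissible, let $R\le r_0\le L/2-R$, and let $U_x$ be the sum of the terms of $E$ that meet $B(x,r_0)$. With $x$ denoting the site of $A$,
\begin{equation}\label{eq:localize}
 \Bigl|\sum_A\bigl[\Delta_A(E,H;\sigma)-\Delta_A(U_x,H_x;\sigma_x)\bigr]\Bigr|
 \le\poly(\beta,r_0)(e^{-cr_0/\beta}+\zeta)\|\ve\|_2^2 .
\end{equation}
\end{fact}

\begin{fact}[Local stochastic descent; {\cite[Section 5]{Yang}}]\label{f:sgd}
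Assume \eqref{eq:meta}. Let $\mathcal B\subseteq[-1,1]^m$ be a known product of intervals that contains $\vh$, and suppose that
$\sum_A\Delta_A(K-H,H;\sigma)\ge e^{-O(\beta)}\|\vk-\vh\|_2^2$ for all $\vk\in\mathcal B$. Then for $\epsilon\ge\tO(e^{O(\beta)}\zeta)$, a single-copy algorithm learns $H$ with $N=\tO(e^{O(\beta)}\epsilon^{-2}\log(n/\delta))$ copies, time $\tO(nN)$, and radius $O(\beta^2+\beta\log(1/\epsilon))$.
\end{fact}
Yang writes the argument for $\mathcal B=[-1,1]^m$. It uses coercivity only at points of $\mathcal B$, and it needs only that the projection acts coordinatewise, is nonexpansive and fixes $\vh$. It therefore applies unchanged to any such box.

\begin{fact}[Shadow tomography; \cite{Aaronson,Brandao}]\label{f:shadow}
The expectations of $M$ given observables of norm at most $1$ in dimension $d$ can all be estimated to accuracy $\theta$, with probability $0.9$, using $(\theta^{-1}\log M\log d)^C$ copies and time $(Md/\theta)^C$.
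\end{fact}

\subsection{Technical overview}

\paragraph{1. Reading one coefficient (Section~\ref{sec:filter}).}
A Pauli twirl over $\supp P_j$ extracts $e_j$ from $[E,A_j]$, up to terms of larger weight, and the weights $\lambda_j$ make those terms harmless. Only $O(w)$ single-site operators occur. Each can be replaced by a band-limited version whose error is exponentially small in the bandwidth. This gives \eqref{eq:Gamma}.

\paragraph{2. Periodicity (Section~\ref{sec:periodic}).}
Metastability lets us cycle a short product of $H$-filtered operators around the trace, past an \emph{arbitrary} bounded operator. We place the candidate's evolution in that arbitrary slot. It is then never expanded in Pauli strings, which is the step that costs a volume factor in \cite{Yang}. Our test measures the failure of an analytic function to be $i\beta$-periodic, and this failure determines the function's derivative.

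\paragraph{3. The modular flow (Section~\ref{sec:modular}).}
A patch state is the exact Gibbs state of $-\beta^{-1}\log\sigma_x$. When $\zeta\le e^{-O(\beta^2)}$, this operator and $H_x$ generate the same short correlation functions to precision $e^{-O(\beta)}$. Near $\vh$, the stationarity residual depends only on such functions, so it inherits the coercivity of the Gibbs case.

\section{Filtered Operators and Fisher-Information Coercivity}\label{sec:filter}

\subsection{Filtered commutator approximation}

Given a cutoff $\chi$, let $g(u)=\frac1{2\pi}\int\chi(\omega)e^{-i\omega u}d\omega$ and define
\begin{equation}\label{eq:V}
 V_{A,G}(z)=\int g(u)e^{-u^2/\beta^2}A_G(u+z)\,du .
\end{equation}
For real $t$ we have $V_{A,G}(t)=c_\beta\int\chi(\omega)J_{A,G}(\omega,t)\,d\omega$, where $c_\beta=(\sqrt{2\pi}f(0))^{-1}\le\sqrt\beta$. The next lemma is proved in Appendix~\ref{app:filter}.

\begin{lemma}[Exponentially accurate filter]\label{lem:filter}
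For each integer $p\ge1$ there is a cutoff $0\le\chi\le1$ supported in $[-\Omega,\Omega]$, with $1\le\Omega\le C\kappa(p+\log(2DR))$, for which the following holds with $\eta=C\kappa4^{-p}$. Let $A$ act at $x$, and let $G$ be admissible.
\begin{enumerate}
\item[(i)] $\|V_{A,G}(0)-A\|\le\eta$ and $\|V'_{A,G}(0)\|\le2q+\eta$.
\item[(ii)] For every $\ve$ and $|t|\le t_0:=4^{-p}/\poly(\beta,p)$, we have $\|[E,V_{A,G}(t)]-[E,A]\|\le\eta|\ve|_x$.
\item[(iii)] If $K=G+E$ is admissible and $Y=V_{A,K}-V_{A,G}$, then $\|Y(0)\|$ and $\|Y'(0)-i[E,A]\|$ are at most $\eta|\ve|_x$.
\item[(iv)] For real $t$ and $|y|\le2\beta$,
\[
 \|V_{A,G}(t+iy)\|\le e^{C\beta\Omega},\qquad
 \|Y(t+iy)\|\le\poly(\beta)e^{C\beta\Omega+2|t|/\beta}|\ve|_x .
\]
The first of these bounds holds for every Hermitian $G$.
\end{enumerate}
\end{lemma}

Unless stated otherwise, $p$ is the least integer for which
\begin{equation}\label{eq:eta}
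 \eta\le\lambda^{-w}/(100wq).
\end{equation}
Then $p\le Cw\log(2wq)$, so $w\Omega\le Cw^3q\log(2wqDR)$ and $t_0=1/\poly(\beta)\le1$. The symbol $\sB$ denotes a quantity of the form
\[
 \sB=\poly(\beta)\,e^{Cw\Omega\beta}\ge1,
\]
which may grow from line to line. Since $C$ is absolute, every such quantity in the paper is $\tO(e^{\Gamma\beta})$ once $C_*$ is large.

\subsection{Extracting a coefficient}

Let $Q$ be a uniformly random Hermitian Pauli string on $\supp P_j$, with identity factors allowed, and put $\check Q=QP_jA_j$. Each of $Q$ and $\check Q$ is a phase times a product of at most $w$ single-site Paulis, taken in a fixed order. Replacing each factor $A$ by $V_{A,G}(z)$ defines operators $W_G(z)$ and $\check W_G(z)$ respectively. For a state $\tau$, set
\[
 \phi_j^{G,\tau}(X)=-\tfrac12\,\mathbb E_Q\,\tau\bigl(\check W_G(0)\,X\,W_G(0)\bigr).
\]

\begin{lemma}[Coefficient extraction]\label{lem:extract}
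For admissible $G$, any state $\tau$ and any $\ve$, we have $|\phi_j^{G,\tau}(X)|\le\|X\|$ and
\[
 \lambda_j\bigl|\phi_j^{G,\tau}([E,A_j])-e_j\bigr|\le\tfrac16|\ve|_{x_j}.
\]
\end{lemma}
\begin{proof}
The first bound follows from $(1+\eta)^{2w}\le2$. The operator $E'=-\frac12A_j[E,A_j]$ is the sum of the terms of $E$ that anticommute with $A_j$. Conjugating by $Q$ and averaging deletes every Pauli string that acts nontrivially on $\supp P_j$. Hence
\[
 -\tfrac12\mathbb E_Q\,\check Q[E,A_j]Q=\mathbb E_Q\,QP_jE'Q=e_jI+\sum_le_lP_jP_l ,
\]
where the sum runs over those $l\ne j$ for which $P_l$ restricts to $P_j$ on $\supp P_j$. There are at most $q$ such $l$. Each has $\lambda_l\ge\lambda\lambda_j$ and $d(x_j,x_l)\le R$. So $\lambda_j$ times the norm of the sum is at most $2q\lambda^{-1}|\ve|_{x_j}=\frac18|\ve|_{x_j}$.

In the same way $\|[E,A_j]\|\le|\ve|_{x_j}$. Filtering the at most $2w$ factors therefore changes the expression by at most $2w\eta|\ve|_{x_j}$. Now apply \eqref{eq:eta}.
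\end{proof}

\subsection{Coefficientwise Fisher coercivity}

\begin{lemma}\label{lem:fisher}
For all Hermitian $G$ and $U$,
\begin{equation}\label{eq:fisher}
 \frac1{2t_0}\int_{-t_0}^{t_0}\bigl|\phi_j^{G,\rho_G}\bigl([U,V_{A_j,G+U}(t)]\bigr)\bigr|\,dt\le\sB\sqrt{\cE_{A_j}(U,G)} .
\end{equation}
In particular, if $K=H+E$ is admissible, then
\begin{equation}\label{eq:gibbs-coercive}
 \lambda_j|e_j|\le\tfrac14|\ve|_{x_j}+\sB\sqrt{\cE_{A_j}(E,H)} .
\end{equation}
\end{lemma}
\begin{proof}
With $\rho=\rho_G$ we have $W_G(0)\rho\check W_G(0)=\sqrt\rho\,W_G(-i\beta/2)\check W_G(i\beta/2)\sqrt\rho$. H\"older's inequality and Lemma~\ref{lem:filter}(iv) then give
\[
 |\phi_j^{G,\rho}(X)|\le\sB\|\rho^{1/4}X\rho^{1/4}\|_2 .
\]
Insert $V=c_\beta\int\chi J$, apply Cauchy--Schwarz in $(\omega,t)$, and use Fact~\ref{f:fisher}. This proves \eqref{eq:fisher}. For $G=H$ and $U=E$, Lemmas~\ref{lem:filter}(ii) and~\ref{lem:extract} show that the integrand is at least $|e_j|-\frac14\lambda_j^{-1}|\ve|_{x_j}$, which proves \eqref{eq:gibbs-coercive}.
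\end{proof}

\section{Periodicity Identities for Metastable States}

\subsection{The periodicity test}\label{sec:periodic}

For a function $X$ of complex time, abbreviate $X^\pm=X(t\pm i\beta/2)$. For admissible $K$ and $G$, define
\begin{equation}\label{eq:T}
 T_j(K,G)=-\tfrac12\operatorname{Re}\int\psi(t)\,\sigma\bigl(V_{A_j,K}^-\,Z_G(t)-Z_G(t)\,V_{A_j,K}^+\bigr)\,dt,
\end{equation}
where
\[
 Z_G(t)=\mathbb E_Q\,W_G^-\check W_G^+,\qquad \psi(t)=\frac{\pi}{2\beta^2\cosh^2(\pi t/\beta)} .
\]
The test is bilinear in $(V,Z)$, and $\psi$ decays like $e^{-2\pi|t|/\beta}$. By Lemma~\ref{lem:filter}(iv), it is the expectation of an observable of norm at most $\sB$. For every state, the same lemma gives
\begin{align}
 |T_j(K,G)-T_j(K',G')|&\le\sB\bigl(|\vk-\vk'|_{x_j}+|\vg-\vg'|_{x_j}\bigr),\label{eq:lip}\\
 |T_j(K,K)-T_j(K,H)-T_j(H,K)+T_j(H,H)|&\le\sB\,|\vk-\vh|_{x_j}^2 .\label{eq:bilinear}
\end{align}

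\begin{theorem}[Completeness and soundness]\label{thm:test}
Assume \eqref{eq:meta} with $\zeta<1/2$. There is $b_0=\sB\sqrt\zeta\,\poly(\log(1/\zeta))$, read as $0$ when $\zeta=0$, such that for all admissible $G$ and $K=H+E$,
\[
 |T_j(H,G)|\le b_0,\qquad \lambda_j|T_j(K,H)-e_j|\le\tfrac14|\ve|_{x_j}+b_0 .
\]
\end{theorem}

We first turn the integrated bound \eqref{eq:adb} into a pointwise one.

\begin{lemma}[Pointwise detailed balance]\label{lem:pointwise}
Work on the $\zeta$-patch at $x$, with any filter parameter $p$. Let $W$ be a product of $\nu$ operators $V_{A,H_x}(z)$, each with its own $A$ in $B(x,L/2)$ and its own $z$ satisfying $|\operatorname{Re}z|\le t$ and $|\operatorname{Im}z|\le\beta$. Then
\[
 \|\cD[W]\|_2\le e^{C\nu\beta\Omega+\pi t/\beta}\,\bar\zeta .
\]
\end{lemma}
\begin{proof}
Completing the square in the Gaussian gives
\[
 V_{A,H_x}(u+iy)=c_\beta\int\chi(\omega)\,e^{-y\omega+y^2/\beta^2}J_{A,H_x}(\omega-2y/\beta^2,u)\,d\omega .
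\]
For $|y|\le2\beta$, both the scalar weight and $1/\gamma$ are at most $e^{C\beta\Omega}$ at the frequencies that occur. Cauchy--Schwarz and \eqref{eq:adb} yield
\[
 \int\frac{\|\cD[V_{A,H_x}(u+iy)]\|_2^2}{\beta\cosh(2\pi u/\beta)}\,du\le e^{C\beta\Omega}\bar\zeta^{\,2}.
\]
The function $z\mapsto\cD[V_{A,H_x}(z)]$ is entire, so its squared norm is at most its mean over the disc of radius $\beta$ around $z$. This proves the case $\nu=1$. The general case follows from Lemma~\ref{lem:filter}(iv) and the product rule \cite{Berg}
\[
 \cD[XY]=X\,\cD[Y]+\cD[X]\,Y_{H_x}(-i\beta/2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
It suffices to treat $\zeta>0$ and then let $\zeta\downarrow0$.

\emph{Reduction to a patch.} Truncate $H,K,G$ to $B(x_j,L)$ and replace $\sigma$ by $\sigma_{x_j}$. By \eqref{eq:lip} and the choice of $L$, each test changes by at most $\sB\zeta$. Truncation preserves $e_j$ and does not increase $|\ve|_{x_j}$. We may therefore work on the patch, and we drop its subscript.

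\emph{Cycling.} Let $W$ be either $W_H$ or $\check W_H$. Direct expansion shows that
\[
 W^+\sigma-\sigma W^-=\cD[W^+]\sqrt\sigma+\sqrt\sigma\,\cD[W(t)].
\]
By Lemma~\ref{lem:pointwise}, \emph{every} operator $X$ on the patch satisfies
\begin{equation}\label{eq:cycle}
 |\sigma(XW^+)-\sigma(W^-X)|\le\sB\,e^{\pi|t|/\beta}\,\bar\zeta\,\|X\| .
\end{equation}
The same holds for $W=V_{A_j,H}$. Taking this $W$ and $X=Z_G(t)$, and integrating against $\psi$, gives $|T_j(H,G)|\le\sB\bar\zeta$.

\emph{Periodicity.} Put $Y=V_{A_j,K}-V_{A_j,H}$ and
\[
 F(z)=\mathbb E_Q\,\sigma\bigl(\check W_H(z)\,Y(z)\,W_H(z)\bigr).
\]
Use \eqref{eq:cycle} to move $W_H^+$ to the front in $F^+$, and to move $\check W_H^-$ to the back in $F^-$. Up to errors $\sB e^{\pi|t|/\beta}\bar\zeta$, we get $F^+=\sigma(Z_H(t)Y^+)$ and $F^-=\sigma(Y^-Z_H(t))$. So, up to $\sB\bar\zeta$,
\[
 T_j(K,H)-T_j(H,H)=-\tfrac12\operatorname{Re}\int\psi(t)(F^--F^+)\,dt .
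\]
The function $F$ is a finite linear combination of exponentials $e^{i\omega z}$ with real $\omega$, and
\[
 \int\psi(t)e^{i\omega t}dt=\frac{\omega}{2\sinh(\beta\omega/2)} .
\]
It follows that $\int\psi\,(F^--F^+)\,dt=-iF'(0)$.

\emph{The derivative.} In $-\frac12(-iF'(0))$, the term in which $Y$ is differentiated equals $\phi_j^{H,\sigma}(-iY'(0))$. By Lemma~\ref{lem:filter}(iii), it is within $\eta|\ve|_{x_j}$ of $\phi_j^{H,\sigma}([E,A_j])$. The other terms, at most $2w$ in number, contain $Y(0)$. By Lemma~\ref{lem:filter}(i) and (iii), they total at most $6wq\eta|\ve|_{x_j}$. Lemma~\ref{lem:extract} and \eqref{eq:eta} finish the proof, because $\frac16+\frac7{100}<\frac14$.
\end{proof}

\subsection{The modular flow and coercivity near the true Hamiltonian}\label{sec:modular}

\begin{proposition}[Radial coercivity on a small box]\label{prop:box}
There is a geometry-dependent constant $\Gamma_1$ with the following property. If \eqref{eq:meta} holds with $\zeta\le e^{-\Gamma_1\beta^2}$, and $K=H+E$ is admissible with $\|\ve\|_\infty\le e^{-\Gamma_1\beta}$, then
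\[
 \sum_A\Delta_A(E,H;\sigma)\ge e^{-\Gamma_1\beta}\|\ve\|_2^2 .
\]
\end{proposition}

The proof uses two lemmas. On a patch put $M_x=-\beta^{-1}\log\sigma_x$, so that $\sigma_x=\rho_{M_x}$.

\begin{lemma}[Comparison with the modular flow]\label{lem:modular}
Let $s\ge\beta$, and let $\log(1/\zeta_0)$ be a sufficiently large geometry-dependent multiple of $\beta s$. Assume \eqref{eq:meta} with $\zeta\le\zeta_0$, and work on the $\zeta_0$-patch at $x$. For $\nu\le3w+2$, Paulis $A^1,\dots,A^\nu$ in $B(x,L/2)$, and real times $|t_k|\le2\beta s$,
\[
 \Bigl|\sigma_x\Bigl(\prod_kA^k_{H_x}(t_k)\Bigr)-\sigma_x\Bigl(\prod_kA^k_{M_x}(t_k)\Bigr)\Bigr|\le e^{-s}.
\]
\end{lemma}
\begin{proof}
Drop the subscript $x$. In this proof only, choose $p=O(s)$ so that $\eta\le e^{-s}/(8\nu)$; then $\Omega=O(s)$. Call an error \emph{negligible} if it is at most $e^{O(\beta s)}\sqrt{\zeta_0}\poly(\log(1/\zeta_0))$.

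Let $V=V_{A,H}$ and $\Xi(z)=e^{-izM}V(z)\sqrt\sigma\,e^{izM}$. Since $\sqrt\sigma=e^{-\beta M/2}$,
\begin{equation}\label{eq:Xi}
 \Xi(z)-\Xi(z-i\beta/2)=e^{-izM}\,\cD[V(z)]\,e^{izM}.
\end{equation}
Let $y=\min\{1/4,1/\|M\|\}$ and let $t$ be real. The kernel $(2\pi/\beta)^2\sinh^{-2}(2\pi(z-t)/\beta)$ has period $i\beta/2$. Its only pole in the strip $y-\beta/2\le\operatorname{Im}z\le y$ is at $z=t$, with principal part $(z-t)^{-2}$. On the line $\operatorname{Im}z=y$, it is at most $Cy^{-2}e^{-4\pi|\operatorname{Re}z-t|/\beta}$ in absolute value.

The function $\Xi$ is bounded on the strip, so the residue theorem and \eqref{eq:Xi} give
\[
 \|\Xi'(t)\|_2\le Cy^{-2}\int e^{-4\pi|u-t|/\beta}\,\|\cD[V(u+iy)]\|_2\,du .
\]
By Lemma~\ref{lem:pointwise} and Fact~\ref{f:patch}, this is negligible for $|t|\le2\beta s$. Integrating in $t$ shows that
\begin{equation}\label{eq:one-factor}
 \bigl\|\bigl(V(t)-e^{itM}V(0)e^{-itM}\bigr)\sqrt\sigma\bigr\|_2=\|\Xi(t)-\Xi(0)\|_2
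\end{equation}
is negligible as well.

Now consider $\prod_kV_{A^k,H}(t_k)\sqrt\sigma$. Going from left to right, replace each factor by $e^{it_kM}V_{A^k,H}(0)e^{-it_kM}$. At each step the factors on the left have norm at most $2$. The product $W$ of the factors on the right is still $H$-evolved, so
\[
 W\sqrt\sigma=\sqrt\sigma\,W_H(-i\beta/2)+\cD[W],
\]
where $W_H(-i\beta/2)=e^{\beta H/2}We^{-\beta H/2}$ has norm $e^{O(\beta s)}$ and $\cD[W]$ is negligible. By \eqref{eq:one-factor}, each step has negligible cost. The choice of $\zeta_0$ makes the total at most $e^{-s}/2$.

Finally, both flows preserve the operator norm. Replacing every $V_{A^k,H}(0)$ by $A^k$ in both products therefore costs at most $4\nu\eta\le e^{-s}/2$.
\end{proof}

The second lemma is proved in Appendix~\ref{app:expansion}.

\begin{lemma}[First-order expansion of the generator]\label{lem:expansion}
Let $s\ge2\beta$, and let $G,U$ be Hermitian with $\|U\|\le1$. Up to an error of norm
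\[
 \poly(s,\|G\|)\bigl(e^{-s}\|U\|^2+e^{s}\|U\|^3\bigr),
\]
the operator $(\cL^*_{A,G}-\cL^*_{A,G+U})[U]$ is an integral of products of $A_G(t_1)$, $A_G(t_2)$, $U_G(t_3)$ and $U$ in various orders. The complex measure on times and orders is independent of $G$ and $U$. It is supported on $|t_k|\le2\beta s$ and has total variation at most $\poly(s)e^s$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:box}]
\emph{Setup.} Let $s\ge2\beta$, to be fixed at the end. Take $\zeta_0=e^{-O(\beta s)}$ from Lemma~\ref{lem:modular}, applied with $2s$ in place of $s$, and assume $\zeta\le\zeta_0$. On the $\zeta_0$-patches, $\|H_x\|$ and $\|M_x\|$ are at most $\poly(s)$.

In Fact~\ref{f:patch}, choose $r_0=O(\beta s)$ so that the right side of \eqref{eq:localize} is at most $\poly(s)e^{-s}\|\ve\|_2^2$. The condition $r_0\le L/2-R$ holds once the constant in $\zeta_0$ is large enough. Let $a_x$ be the sum of the absolute values of the coefficients of $U_x$. Then $\sum_xa_x^2\le\poly(s)\|\ve\|_2^2$. Assume $\|\ve\|_\infty\le e^{-2s}$, so that $a_x\le\poly(s)e^{-2s}$.

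\emph{From $H_x$ to $M_x$.} Apply Lemma~\ref{lem:expansion} with $G=H_x$ and with $G=M_x$, and expand $U_x$ into Pauli strings. Each resulting product has at most $2w+2$ single-site factors. Lemma~\ref{lem:modular} gives
\begin{equation}\label{eq:HM}
 |\Delta_A(U_x,H_x;\sigma_x)-\cE_A(U_x,M_x)|\le\poly(s)e^{-s}a_x^2 .
\end{equation}

\emph{From $M_x$ back to $H_x$.} Let $x=x_j$ and $|t|\le t_0$, and use the filter fixed by \eqref{eq:eta}. We claim that
\begin{equation}\label{eq:MH}
 \bigl|\phi_j^{M_x,\sigma_x}\bigl([U_x,V_{A_j,M_x+U_x}(t)]\bigr)-\phi_j^{H_x,\sigma_x}\bigl([U_x,V_{A_j,H_x}(t)]\bigr)\bigr|\le\poly(s)e^{-s}a_x .
\end{equation}
By Duhamel's formula, replacing $M_x+U_x$ by $M_x$ costs $\poly(\beta)a_x^2$. After this replacement, \eqref{eq:V} writes both sides as the same integral of products of at most $3w+1$ evolved Paulis, of total weight $\poly(\beta)a_x$. The Gaussian suppresses times beyond $\beta s$, and Lemma~\ref{lem:modular} handles the remaining times. This proves \eqref{eq:MH}.

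\emph{Combining the estimates.} Bound the time average of the first term of \eqref{eq:MH} by \eqref{eq:fisher}. Evaluate the second term by Lemmas~\ref{lem:filter}(ii) and~\ref{lem:extract}. The result is
\[
 \lambda_j|e_j|\le\tfrac14|\ve|_{x_j}+\delta_j,\qquad
 \delta_j=\sB\sqrt{\cE_{A_j}(U_{x_j},M_{x_j})}+\poly(s)e^{-s}a_{x_j}.
\]
Lemma~\ref{lem:absorb} gives $e_j^2\le4\sum_le^{-2d(x_j,x_l)/\xi}\delta_l^2$, and hence $\|\ve\|_2^2\le\poly(\beta)\sum_l\delta_l^2$. Each $\cE_A$ is nonnegative and occurs at most $q$ times in this sum. Together with \eqref{eq:HM} and \eqref{eq:localize}, we obtain
\[
 \sum_A\Delta_A(E,H;\sigma)\ge\bigl(\sB^{-1}-\poly(s)e^{-s}\bigr)\|\ve\|_2^2 .
\]
Here $\sB=e^{O(\beta)}$ does not depend on $s$. Taking $s$ to be a large multiple of $\beta$ makes the bracket at least $1/(2\sB)$, and then $\zeta_0=e^{-O(\beta^2)}$.
\end{proof}

\subsection{Near-optimality of the exponents}

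The example below is a pinned-spin construction of the kind used in \cite{SW}. Its use for metastable states follows \cite[Appendix~E.1]{WYC}.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Choose a site $0$ and $q-1$ further sites within distance $R$ of it. For $a\in[1-3\epsilon,1]$, let
\[
 H^{(a)}=-aZ_0-\sum_{l=1}^{q-1}(Z_0Z_l+Z_l).
\]
The Gibbs state is diagonal, and the law of the other spins given $Z_0$ does not depend on $a$. The odds of $Z_0=-1$ are
\[
 e^{-2\beta a}\cosh(2\beta)^{1-q}\le o:=2^{q+2}e^{-2q\beta}.
\]
The log-odds at the two endpoints of the interval differ by $6\beta\epsilon$. The two Gibbs states therefore have relative entropy at most $18\beta^2\epsilon^2o$, and their difference has trace norm at most $12\beta\epsilon o$.

A learner distinguishes the two endpoints, so Pinsker's inequality gives the first claim. By Fact~\ref{f:loc}, the single state $\rho_{H^{(1)}}$ is $\poly(\beta)\epsilon o$-locally metastable for both endpoints. This gives the second claim.
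\end{proof}

\section{Local Algorithms and Proofs of Main Theorems}

\subsection{Measuring the tests}\label{sec:measure}

To estimate $T_j(K,G)$ to accuracy $\theta$, truncate $K$ and $G$ to radius $O(\beta\log(\sB/\theta))$ around $x_j$, as \eqref{eq:lip} permits. By formula \eqref{eq:shift} below, the test is an explicit integral of expectations of unitaries. Each unitary is a product of at most $2w+1$ Paulis evolved in real time. The density is at most $\sB$, and times beyond $O(\beta\log(\sB/\theta))$ can be dropped.

Sample the times uniformly, perform a Hadamard test, and weight the outcome by the density. Tests on disjoint balls share a copy. By Hoeffding's inequality, all $m$ tests are estimated from
\[
 \sB\,\theta^{-2}\log(n/\delta)\poly(\log(1/\theta))
\]
copies, with $n\poly(\beta,\log(1/\theta))$ gates per copy.

For $K$ supported in a ball, we estimate $\sigma(\cL^*_{A,K}[P_l])$ by a difference quotient over time $\theta/\poly(\beta)$, as in \cite{Berg}. By Fact~\ref{f:loc}, this takes $\poly(\beta)\theta^{-4}\log(n/\delta)$ copies for failure probability $\delta/\poly(n)$.

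\subsection{Initialization}

\begin{lemma}\label{lem:init}
Let $e^{-O(\beta)}\le\varrho\le1$. With probability $1-\delta/2$, one can find $\vk^0\in[-1,1]^m$ with $|\vk^0-\vh|_*\le\varrho$, using $\sB\varrho^{-C}\log(n/\delta)$ copies and radius $O(\beta^2)$, in each of the following cases.
\begin{enumerate}
\item[(a)] The input is $\rho_H$. The measurements are single-copy, and the time is $\tO(n)$ per copy.
\item[(b)] The input satisfies \eqref{eq:meta} and $b_0\le c\varrho$. The measurements are collective, and the time is $ne^{\poly(\beta)}\log(n/\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We estimate each $h_j$ separately. Let $\theta=(\varrho/\sB)^2$ with $\sB$ large enough. Let $r=O(\beta^2)$ be large enough that the tails below are at most $\theta$; in particular $\lambda^we^{-(r-R)/\xi}\le\theta$. Put $I=\{l:x_l\in B(x_j,r)\}$. Let $\mathcal K$ be the set of admissible coefficient vectors supported on the terms inside $B(x_j,2r)$, and let $\vh^\circ\in\mathcal K$ be the truncation of $\vh$. These balls can be split into $\poly(\beta)$ classes of disjoint balls, and the balls in one class share copies.

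For $\ve=\vk-\vh$ and $l\notin I$, we may take $\delta_l=2\lambda^w$ in Lemma~\ref{lem:absorb}. Whenever its hypothesis holds for all $l\in I$, we therefore have
\begin{equation}\label{eq:center}
 \lambda_j|k_j-h_j|\le2\max_{l\in I}\delta_l+4\theta .
\end{equation}

(a) For $\vk\in\mathcal K$, put $\cE(\vk)=\sum_{l\in I}\cE_{A_l}(K-H,H)$. Let $\mathbf r(\vk)$ be the vector with entries $-\sum_{l\in I}\rho_H(\cL^*_{A_l,K}[P])$, where $P$ ranges over the terms inside the ball. Terms disjoint from the ball are annihilated by these generators. Terms that cross its boundary contribute at most $\poly(\beta,r)e^{-c(r-R)/\beta}$ in total, by Fact~\ref{f:loc}. Hence
\[
 \cE(\vk)\le\langle\mathbf r(\vk),\vk-\vh^\circ\rangle+\theta .
\]
Run $T=\poly(\beta)\theta^{-2}$ steps of projected gradient descent on $\mathcal K$ with step size $\alpha=T^{-1/2}$. Use estimates $\widehat{\mathbf r}_t$ of $\mathbf r(\vk_t)$ whose entries are accurate to $\theta/\poly(\beta)$. As in \cite{Zinkevich},
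\[
 \|\vk_{t+1}-\vh^\circ\|_2^2\le\|\vk_t-\vh^\circ\|_2^2-2\alpha\langle\widehat{\mathbf r}_t,\vk_t-\vh^\circ\rangle+\alpha^2\|\widehat{\mathbf r}_t\|_2^2 .
\]
The dimension of $\mathcal K$ and the norms $\|\widehat{\mathbf r}_t\|_2$ are at most $\poly(\beta)$. Summing over $t$ gives $T^{-1}\sum_t\cE(\vk_t)\le3\theta$.

Output $k_j^0=T^{-1}\sum_tk_{t,j}$. By \eqref{eq:gibbs-coercive}, \eqref{eq:center} and concavity of the square root, $\lambda_j|k_j^0-h_j|\le\sB\sqrt\theta$. This is at most $\varrho$ by the choice of $\theta$. Section~\ref{sec:measure} and a union bound give the stated resources.

(b) Let $\mathcal N\subset\mathcal K$ be a grid of mesh $\theta\lambda^{-w}$, so that $\log|\mathcal N|=\poly(\beta)$. Use Fact~\ref{f:shadow} on the ball to estimate $T_l(K,G)$ to accuracy $\theta$, for all $l\in I$ and $\vk,\vg\in\mathcal N$. Choose $\vk\in\mathcal N$ to minimize the estimate of $\max_{l,\vg}|T_l(K,G)|$.

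The grid point $\vh^\bullet$ nearest to $\vh^\circ$ satisfies $|\vh^\bullet-\vh|_{x_l}\le\theta$ for all $l\in I$. By completeness and \eqref{eq:lip}, all tests of the candidate $\vh^\bullet$ are at most $b_0+\sB\theta$ in absolute value. The same then holds for the minimizer. Taking $\vg=\vh^\bullet$ and using \eqref{eq:lip} again gives $|T_l(K,H)|\le b_0+\sB\theta$.

Soundness and \eqref{eq:center} now yield $\lambda_j|k_j-h_j|\le O(b_0+\sB\theta)\le\varrho$. This holds with probability $0.9$, and we output the median of $O(\log(n/\delta))$ independent runs.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:gibbs} and~\ref{thm:meta}}

\begin{proof}[Proof of Theorems~\ref{thm:gibbs} and~\ref{thm:meta}(a)]
By Theorem~\ref{thm:test} and \eqref{eq:bilinear}, there is a fixed quantity $\sB_1$ of the form $\sB$ such that every admissible $K=H+E$ satisfies
\[
 \lambda_j|T_j(K,K)-e_j|\le\tfrac14|\ve|_*+\sB_1|\ve|_*^2+O(b_0).
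\]
Put $\varrho=1/(4\sB_1)$ and $\theta=c\epsilon\varrho$, with $c$ small. For Gibbs inputs, $b_0=0$. In case (a), we may increase $\zeta$ to its stated upper bound, and then $b_0\le\theta$ provided $C_*$ and the polynomial are large enough. In both cases Lemma~\ref{lem:init} supplies $\vk^0$ with $|\vk^0-\vh|_*\le\varrho$.

Given $\vk^t$, estimate every $T_j(K^t,K^t)$ to accuracy $\theta$, subtract the estimate from $k_j^t$, and clip the result to $[-1,1]$. Clipping does not increase any coordinate error. As long as $|\vk^t-\vh|_*\le\varrho$, we have
\[
 |\vk^{t+1}-\vh|_*\le\tfrac12|\vk^t-\vh|_*+\tfrac14\epsilon\varrho .
\]
So the condition $|\vk^t-\vh|_*\le\varrho$ persists, and after $\lceil\log_2(2/\epsilon)\rceil$ rounds the error is at most $\epsilon$.

By Section~\ref{sec:measure} and Lemma~\ref{lem:init}, the total number of copies is $\tO(\sB\epsilon^{-2}\log(n/\delta))$, which is \eqref{eq:N}. The radius is $O(\beta^2+\beta\log(1/\epsilon))$, and the times are as stated.
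\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta}(b)]
Let $\varrho=\frac12e^{-\Gamma_1\beta}$. For large $\Gamma'$, the hypothesis gives $b_0\le c\varrho$, so Lemma~\ref{lem:init}(b) applies. The box
\[
 \mathcal B=\{\vk\in[-1,1]^m:\|\vk-\vk^0\|_\infty\le\varrho\}
\]
contains $\vh$, and Proposition~\ref{prop:box} holds at all of its points. Fact~\ref{f:sgd} completes the proof.
\end{proof}

\appendix
\section{Construction of the Filter}\label{app:filter}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Write $v=\kappa|u|$ and $b(v)=\min\{e^v,(1+2Rv)^D\}$. Let $\partial_E$ denote differentiation of $G$ in the direction $E$. In Steps 1 and 2 we normalize $|\ve|_x=1$.

\paragraph{1. Real times.}
We use the Lieb--Robinson argument \cite{LR}. Let $c_{x'}(u)$ be the largest value of $\|[A',A_G(u)]\|$ over Paulis $A'$ at $x'$. The Jacobi identity gives
\[
 \partial_u[A',A_G(u)]=i[G,[A',A_G(u)]]+i[[A',G],A_G(u)].
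\]
The first term on the right preserves norms. So for $u\ge0$, and symmetrically for $u\le0$,
\[
 c_{x'}(u)\le c_{x'}(0)+2\int_0^u\sum_{l:\,x'\in\supp P_l}\ \sum_{x''\in\supp P_l}c_{x''}(u')\,du' .
\]
Since $2ewq\le\kappa$, Gr\"onwall's inequality gives $\sum_{x'}e^{d(x,x')/R}c_{x'}(u)\le2e^v$. We may use this bound directly, or use it only beyond distance $Rv$ and use $c_{x'}\le2$ within that distance. Together these give
\[
 \sum_{x'}e^{d(x,x')/\xi}c_{x'}(u)\le4e^{|u|/\beta}b(v).
\]
Every term acting at $x'$ has $|e_l|\le2\lambda^{-1}e^{d(x,x')/\xi}$. Using Duhamel's formula for the second bound, we obtain
\begin{equation}\label{eq:real}
 \|[E,A_G(u)]\|\le e^{|u|/\beta}b(v),\qquad \|\partial_EA_G(u)\|\le|u|\,e^{|u|/\beta}b(v).
\end{equation}
Next, $\partial_uA_G(u)=i[G,A]_G(u)$. The commutator $[G,A]$ is a sum of at most $q$ Pauli strings, each of weight at most $w$, supported in $B(x,R)$, and with coefficient at most $2$. Applying the product rule and \eqref{eq:real} to their factors bounds $\partial_E\partial_uA_G$. In summary, each of the five functions
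\begin{equation}\label{eq:five}
 A_G,\qquad \partial_uA_G,\qquad [E,A_G],\qquad \partial_EA_G,\qquad \partial_E\partial_uA_G
\end{equation}
has norm at most $C\kappa(1+v)b(v)e^{|u|/\beta}$ on the real line.

\paragraph{2. Small complex times.}
In a $k$-fold nested commutator of $G$ with $A$, the $k'$-th commutator multiplies the total absolute Pauli coefficient by at most $2qwk'$. The norm is therefore at most $(\kappa/3)^kk!$. All the terms involved lie in $B(x,kR)$, so replacing one copy of $G$ by $E$ costs a further factor of at most $e^{kR/\xi}\le e^{k/6}$. Summing the Taylor series shows that the functions \eqref{eq:five} have norm at most $C\kappa$ on the disc $|z|\le1/\kappa$.

\paragraph{3. The kernel.}
Let $\sinc t=\sin t/t$, $n_0=6RD^2$ and $\Omega_0=8\kappa(p+3)+3\kappa\sum_{k\le n_0}1/k$. Define
\[
 g(u)=\frac{\sin(2\Omega_0u)}{\pi u}\,\sinc^{p+3}(8\kappa u)\,\Psi(u),\qquad
 \Psi(u)=\prod_{k=1}^{n_0}\sinc(3\kappa u/k).
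\]
Its Fourier transform $\chi$ is the convolution of $\mathbf 1_{[-2\Omega_0,2\Omega_0]}$ with a probability measure on $[-\Omega_0,\Omega_0]$. Thus $0\le\chi\le1$, we may take $\Omega=3\Omega_0$, and $\chi=1$ near $0$. Consequently $\int g=1$ and $\int u^kg(u)\,du=0$ for $1\le k\le p$.

We claim that $|\Psi(u)|\,b(v)\le3$. For $v\le n_0$, the first $\lfloor v\rfloor$ factors are at most $1/3$ in absolute value, while $b(v)\le e^v$. For $v>n_0$, we have $|\Psi|\le(n_0/3v)^{n_0}$ and $b(v)\le(3Rv)^D$. The claim then follows from $n_0\ge D$ and $3^{n_0/D}\ge\frac12(n_0/D)^2=3Rn_0$.

\paragraph{4. Averaging.}
Let $F$ be one of the functions \eqref{eq:five}, multiplied by $e^{-u^2/\beta^2}$. Let $F_p$ be its Taylor polynomial of degree $p$ at $0$. By Step 2, the $k$-th Taylor coefficient has norm at most $C\kappa^{k+1}$. For $v\le1/2$, sum the tail of the series. For $v>1/2$, bound $F_p$ termwise and bound $F$ by Step 1. In both cases,
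\[
 \|F(u)-F_p(u)\|\le C\kappa(2v)^{p+1}(1+v)b(v).
\]
By Step 3, $|g(u)|\,b(v)\le|u|^{-1}(8v)^{-p}\min\{1,v^{-3}\}$. The vanishing moments give
\begin{equation}\label{eq:average}
 \Bigl\|\int gF\,du-F(0)\Bigr\|=\Bigl\|\int g\,(F-F_p)\,du\Bigr\|\le C\kappa4^{-p}.
\end{equation}
The values at $0$ of the five functions are $A$, $i[G,A]$, $[E,A]$, $0$ and $i[E,A]$. The first two cases of \eqref{eq:average} give (i), and the third gives (ii) at $t=0$. The last two give (iii), after integration along the segment from $G$ to $K$.

\paragraph{5. Other times.}
Shifting the contour in \eqref{eq:V} gives
\begin{equation}\label{eq:shift}
 V_{A,G}(z)=\int g(u-z)\,e^{-(u-z)^2/\beta^2}A_G(u)\,du .
\end{equation}
For $z=t+iy$ with $|y|\le2\beta$, the kernel is at most $C\Omega e^{2\beta\Omega}e^{-(u-t)^2/\beta^2}$ in absolute value. Together with $\|A_G(u)\|=1$ and \eqref{eq:real}, this proves (iv). Finally, differentiating the kernel at real $|t|\le1$ gives $\|\partial_t[E,V_{A,G}(t)]\|\le\poly(\beta,p)|\ve|_x$. This extends (ii) to $|t|\le t_0$.
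\end{proof}

\section{First-Order Expansion of the Generator}\label{app:expansion}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
Let $\partial$ denote the derivative along the segment from $G$ to $G+U$, and write $\Pi$ for $\poly(s,\|G\|)$. We restrict the integrals in \eqref{eq:ckg} to bounded domains. For each discarded part, it suffices to bound its derivative by $\Pi e^{-s}\|U\|$ along the segment. In the next three paragraphs, $G$ denotes an arbitrary point of the segment.

\emph{Frequencies.} Duhamel's formula gives $\|\partial A_G(u)\|\le2|u|\|U\|$ and $\|\partial_u\partial A_G(u)\|\le\Pi(1+|u|)\|U\|$. One integration by parts then yields
\[
 \|J(\omega)\|\le\frac{\Pi}{1+|\omega|},\qquad \|\partial J(\omega)\|\le\frac{\Pi\|U\|}{1+|\omega|}.
\]
So in $\mathsf N$, and in the map $O\mapsto\int\gamma J^*OJ$, the frequencies $|\omega|>e^s$ contribute norm at most $\Pi e^{-s}$ and derivative at most $\Pi e^{-s}\|U\|$.

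\emph{The coherent term.} Let $X$ be an operator that depends on $G$. From $X_G(t)-X_G(-t)=i\int_{-t}^t[G,X]_G(t')\,dt'$ we get
\[
 \bigl\|\partial\bigl(X_G(t)-X_G(-t)\bigr)\bigr\|\le\Pi\,t(1+t)\bigl(\|\partial X\|+\|U\|\|X\|\bigr).
\]
The factor $t$ cancels the singularity of the kernel of $\mathsf S$. Taking $X$ to be the discarded part of $\mathsf N$ justifies the frequency cutoff inside $\mathsf S$. Taking $X$ to be the retained part justifies restricting to $e^{-s}\le t\le\beta s$.

\emph{The Gaussians.} Restricting both $u$-integrals to $|u|\le\beta s$ changes the derivative by at most $\Pi e^{s-s^2}\|U\|$. This is at most $\Pi e^{-s}\|U\|$, because $s\ge2$.

After these cutoffs, $\cL^*_{A,G}[U]$ is an integral of products of $A_G(t_1)$, $A_G(t_2)$ and $U$. The measure is independent of $G$ and $U$, is supported on $|t_k|\le2\beta s$, and has total variation at most $\poly(s)e^s$. It remains to substitute
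\[
 A_{G+U}(t)=A_G(t)+i\int_0^t[U_G(t_3),A_G(t)]\,dt_3+O(t^2\|U\|^2)
\]
into both factors. The terms of first order give the stated integral. The higher-order terms total at most $\poly(s)e^s\|U\|^3$.
\end{proof}

\end{document}
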